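\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{When Time-Varying Liquidity Reveals Endogenous Microstructure Noise:
Information Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the covariance between microstructure noise and efficient returns can be
learned from $n$ prices on a fixed interval. The price has no jumps, the noise is a
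martingale difference with time-varying variance $g$, and the covariance is
$\beta g/\sqrt n$ for an unknown constant $\beta$. In a Gaussian benchmark with known
paths, the Fisher information on $\beta$ equals, up to additive and multiplicative
constants, the realized variance of $g$ at time scale $n^{-1/2}$. For It\^o liquidity it
converges, at $\beta=0$, to $\frac12+\frac18\int \mathrm d[g,g]_t/(\sigma_t^2g_t)$, so it
stays finite. We then let $g$ be an unobserved smooth increasing function of a fractional
Brownian motion of index $H$, and let the unknown spot variance be $\alpha$-H\"older in
mean square, $0<\alpha\le1/2$. Without leverage, $\beta$ has a uniformly consistent
estimator if and only if $7H<2+3\alpha$, and the minimax rate is $n^{-\rho}$ with
\[
\rho=\min\Big\{\frac{1+\alpha-3H}{4+4\alpha},\ \frac{2+3\alpha-7H}{6+4\alpha+4H}\Big\}.
\]
An explicit estimator attains this rate under moment conditions on the shocks. If
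$6H<1+4\alpha$, it does so under arbitrary leverage. We also give a test of $\beta=0$
that has the correct asymptotic level for all continuous, bounded and non-degenerate
coefficient processes.

\bigskip
\noindent\textbf{Keywords}: Microstructure, Endogenous Noise, Identification, Liquidity
Risk, Minimax Rates, Roughness

\medskip
\noindent\textbf{JEL classification}: C12, C13, C14, C58
\end{abstract}

\section{Introduction}
A trade moves the transaction price away from the efficient price. If the trade carries
information, it also moves the efficient price. The covariance between these two moves
measures adverse selection, and the common assumption of exogenous noise sets it to zero.
Whether prices alone can reveal it is an old question. For a Gaussian random walk with
stationary noise they cannot \cite{watson,hasbrouck}.

Chen and Mykland \cite{cm} find that the noise is far from stationary. They treat its
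variance $g_t$ as a stochastic process, propose $[g,g]$ as a measure of aggregate
liquidity risk, and leave endogenous noise for future research. We show that the two
subjects are tied together. There are three contributions.

\textit{i)} In a Gaussian benchmark, the effective sample size for learning endogeneity
is the liquidity risk, whatever the number of trades. Two degrees of endogeneity can be
separated perfectly exactly when the realized liquidity risk diverges. The It\^o model of
\cite{cm} lies just on the negative side.

\textit{ii)} For fractional liquidity we find the minimax rate when neither liquidity nor
volatility is observed. The rate has two regimes. In the first, the estimator allows
liquidity and volatility to react to past shocks in any way. This regime includes every
case in which $H<1/2$ and volatility is at least as smooth as liquidity.

\textit{iii)} We construct a test and a confidence set whose level is correct whether or
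not the covariance is identified.

\subsection{Literature review}
Three strands of work are relevant.

The first concerns endogenous noise. Hansen and Lunde \cite{hl} give evidence for it, and
\cite{bhls,kl} construct volatility estimators that tolerate it. The correlation itself
has been studied through structural or parametric dynamics \cite{ds,aach}, as it has in
trend-cycle decompositions \cite{mnz}. Other work uses trade signs or order book
variables \cite{hs,cp}. We use prices only.

The second is identification through heteroskedasticity \cite{sf,rigobon,lewis}, which
Weber \cite{weber} applies to unobserved components. The principle that changing
variances identify a structural coefficient is due to this literature. There the time
span grows and the shocks have comparable sizes. Here the span is fixed and an efficient
return is $\sqrt n$ times smaller than the noise. Theorem~\ref{t:info} shows that a fixed
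number of variance regimes, a smooth diurnal curve, or an It\^o variance then supplies
only bounded information.

The third is inference under noise. The scale $n^{-1/2}$ is familiar from volatility
estimation \cite{gj,reiss}, our block means are a form of pre-averaging \cite{jlmpv},
and noise moments are estimated in \cite{jlz,ll}. A fractional signal in noise can be
resolved down to the scale $n^{-1/(1+2H)}$ \cite{gh}, and this scale separates our two
regimes. In \cite{cdm} the price has an additive fractional component; here it is the
noise variance that is fractional. Such roughness is to be expected if the noise
variance loads on volatility, as reported in \cite{cm}, and volatility is rough
\cite{gjr}. We do not examine this empirically.

\subsection{Structure of this paper}
Section~\ref{s:model} sets up the model. Section~\ref{s:info} computes the information,
Section~\ref{s:est} gives the estimator and the minimax rates, and Section~\ref{s:test}
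gives the test. Section~\ref{s:guide} collects the tuning choices and
Section~\ref{s:concl} concludes. All proofs are in the Appendix.

\section{The model and assumptions}\label{s:model}
\subsection{Model setup}
For each $n$ there is a filtration $(\F_i)_{0\le i\le n}$. At time $i/n$ we observe
$Y_i$, where
\begin{equation}\label{model}
Y_i=X_i+\epsilon_i,\qquad X_{i+1}=X_i+\frac{b_i}{n}+\frac{\xi_i}{\sqrt n},
\qquad 1\le i\le n.
\end{equation}
The efficient price $X_i$ just before trade $i$ and the drift $b_i$ are
$\F_{i-1}$-measurable. The pair $(\xi_i,\epsilon_i)$ is $\F_i$-measurable. Given
$\F_{i-1}$, it has mean zero and covariance matrix
\begin{equation}\label{cov}
\begin{pmatrix}\sigma_i^2&\beta g_i\\ \beta g_i&g_i\end{pmatrix}.
\end{equation}
Thus a fraction $\beta/\sqrt n$ of each pricing error becomes permanent. This is the
adverse selection specification of Huang and Stoll \cite{hs}, scaled so that the
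correlation $\beta\sqrt{g_i}/\sigma_i$ is of order one.

A continuous It\^o price with conditionally independent centered noise, as in \cite{cm},
has $\beta=0$. If $\beta\ne0$, the noise is not centered given the latent path, so the
identification assumption of \cite{cm} fails. As in \cite{kl}, the endogeneity acts at
the level of single trades. Persistent pricing errors are outside the model.

\subsection{Observational notation}\label{s:notation}
Choose an integer $k$ with $2\le k\le\sqrt n$, and put
\[
h=k/n,\qquad m=\lceil\sqrt n/k\rceil,\qquad L=6km,\qquad
N=\lfloor n/(3L)\rfloor,\qquad M=Nm.
\]
Cut the first $3LN$ observations into $N$ \emph{windows}, each made of three
\emph{segments} of length $L$. Cut each middle segment into $m$ \emph{cells}, each made
of six \emph{blocks} of length $k$. Then $L\asymp N\asymp\sqrt n$, and there are
$M\asymp1/h$ cells in all. We write $c\in j$ if cell $c$ lies in window $j$, $\tau_c$ for
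the starting time of cell $c$, and $\G_j=\F_{3Lj}$.

For a sequence $x$, let $\langle x\rangle_{c,l}$ be its mean over block $l$ of cell $c$.
Define an early and a late contrast by
\[
W_c(x)=\langle x\rangle_{c,2}-\langle x\rangle_{c,1},\qquad
D_c(x)=\langle x\rangle_{c,4}-2\langle x\rangle_{c,5}+\langle x\rangle_{c,6}.
\]
Let $R_j$ be the mean of $Y$ over the last segment of window $j$ minus its mean over the
first segment. Finally, $\|\cdot\|_q$ is the $L^q$ norm, $\|\cdot\|_{\HS}$ the
Hilbert--Schmidt norm, and $\TV$ the total variation distance.

\subsection{Assumptions}
Fix $\Lambda\ge1$. Each result states which of the following it uses.

\begin{assum}\label{a:mom}\textbf{Bounded moments.}
The eigenvalues of (\ref{cov}) lie in $[1/\Lambda,\Lambda]$, $|b_i|\le\Lambda$, and
$\E(\xi_i^8+\epsilon_i^8\mid\F_{i-1})\le\Lambda$.
\end{assum}

\begin{assum}\label{a:vol}\textbf{Regularity of volatility.}
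For some $\alpha\in(0,1/2]$ and all $i,l$,
$\|\sigma_i^2-\sigma_l^2\|_2\le\Lambda(|i-l|/n)^\alpha$.
\end{assum}

\begin{assum}\label{a:liq}\textbf{Fractional liquidity.}
$g_i=F(B_{i/n})$, where $B$ is a standard fractional Brownian motion of index
$H\in(0,1)$. The function $F\in C^2(\mathbb R)$ satisfies $\inf F>0$ and $F'>0$, and
$F,F',F''$ are bounded.
\end{assum}

\begin{assum}\label{a:nolev}\textbf{No leverage.}
The paths $(\sigma_i)$ and $(g_i)$ are $\F_0$-measurable.
\end{assum}

\begin{assum}\label{a:cont}\textbf{Continuity.}
For every sequence $\eta_n\to0$, the maximum of
$|g_i-g_l|+|\sigma_i^2-\sigma_l^2|+|b_i-b_l|$ over $|i-l|\le n\eta_n$ tends to zero in
probability.
\end{assum}

A spot variance that is an It\^o process with bounded coefficients has $\alpha=1/2$.
Under Assumption~\ref{a:nolev}, volatility and liquidity may still depend on each other
in any way. By \emph{leverage} we mean any dependence of these processes on past returns
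or past noise.

The \emph{Gaussian benchmark} is the special case in which $b=0$ and
Assumption~\ref{a:nolev} holds, and in which, given the two paths, $X_1\sim N(0,1)$ and
the pairs $(\xi_i,\epsilon_i)$ are all independent and Gaussian.

\section{Aggregate liquidity risk as information}\label{s:info}
We address three questions in turn:
\begin{itemize}
\item How much information on $\beta$ do prices contain?
\item How much of it can be used when liquidity and volatility are unobserved?
\item Can $\beta=0$ be tested without knowing how liquidity moves?
\end{itemize}

\subsection{Prelude: constant liquidity}
In the benchmark, given the paths, $Y$ is centered Gaussian with covariance
\begin{equation}\label{Sigma}
(\Sigma_\beta)_{ij}=1+\frac1n\sum_{l<i\wedge j}\sigma_l^2+g_i1_{\{i=j\}}
+\beta\,\mathsf M(g)_{ij},\qquad
\mathsf M(x)_{ij}=\frac{x_{i\wedge j}}{\sqrt n}\,1_{\{i\ne j\}}.
\end{equation}
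If $g$ is constant, the law of the observed returns depends on $(\beta,g)$ only through
$g(1-\beta/\sqrt n)$. This is the classical failure of identification. If $g$ moves,
endogeneity acts like an addition of $\beta g_t/\sqrt n$ to the integrated variance. It
becomes visible when this addition is irregular enough.

\subsection{The information in an arbitrary liquidity path}
Put $K=\lfloor\sqrt n\rfloor$ and define the \emph{realized liquidity risk}
\[
\LL_n=\frac{2}{K(K+1)}\sum_{l=1}^K\gamma(l),\qquad
\gamma(l)=\sum_{i=1}^{n-l}(g_{i+l}-g_i)^2 .
\]
This is a weighted mean of the subsampled realized variances $\gamma(l)/l$. It is the
counterpart of $[g,g]_1$ at time scale $n^{-1/2}$, and it is defined for every path. Let
$I_n(\beta)$ be the Fisher information of the family $N(0,\Sigma_\beta)$.

\begin{thm}\label{t:info}
Consider the Gaussian benchmark with known deterministic paths, which may depend on $n$,
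and values of $\beta$ for which Assumption~\ref{a:mom} holds.
\begin{enumerate}
\item[(i)] There is $C=C(\Lambda)$ such that
$C^{-1}(1+\LL_n)\le1+I_n(\beta)\le C(1+\LL_n)$.
\item[(ii)] For fixed $\beta\ne\beta'$, the two sequences of laws of $Y$ are mutually
contiguous if and only if $\LL_n$ is bounded. Their total variation distance tends to one
if and only if $\LL_n\to\infty$.
\end{enumerate}
\end{thm}

For It\^o liquidity the constant can be identified.

\begin{thm}\label{t:ito}
In the Gaussian benchmark, let the paths be sampled at times $i/n$ from an It\^o process
$g$ with bounded drift and diffusion coefficients, and from a continuous positive process
$\sigma$ adapted to the same filtration. Suppose that $g$ and $\sigma^2$ take values in
$[1/\Lambda,\Lambda]$. Then the information given the paths satisfies
\[
I_n(0)\overset{\PP}{\longrightarrow}
\frac12+\frac18\int_0^1\frac{\mathrm d[g,g]_t}{\sigma_t^2\,g_t}.
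\]
\end{thm}

\begin{remk}
The term $1/2$ comes from knowing the level of $g$ exactly, as the prelude shows. The
rest is a weighted version of the aggregate liquidity risk of \cite{cm}. Here $\E\LL_n$
is bounded, so the proof of Theorem~\ref{t:info} gives bounded Kullback--Leibler
divergences. Hence no estimator of $\beta$ is consistent in this model, even if both
paths are disclosed.
\end{remk}

\section{Estimating endogeneity under rough liquidity}\label{s:est}
\subsection{The general idea}
The product $\sqrt n\,D_c(Y)R_j$ compares the pricing errors in a cell with the price
change across the surrounding window. Its conditional mean is close to that of
$\beta D_c(g)$. The increments of a rough process are negatively correlated, so $D_c(g)$
can be partly predicted from the earlier contrast $W_c(g)$. An estimate of $W_c(g)$
therefore serves as an instrument. It uses only past data, which is what makes the method
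robust to leverage.

As a proxy for $g_i$ we use $\hat g_i=(Y_i-Y_{i-1})(Y_i-Y_{i+1})$, following
\cite{roll,ll}. Given instruments $V_c$, define
\begin{equation}\label{TS}
T_j=\sqrt n\,R_j\sum_{c\in j}V_cD_c(Y),\qquad S_j=\sum_{c\in j}V_cD_c(\hat g).
\end{equation}

\begin{lem}\label{l:id}
Let Assumption~\ref{a:mom} hold. Suppose that each $V_c$ is known at the end of block $3$
of its cell, and that $\|V_c\|_4\le\delta$. Then
\[
T_j=\sum_{c\in j}V_c\{\beta D_c(g)+\Xi_c\}+\zeta_j+\Delta_j,\qquad
\Xi_c=\frac1{\sqrt n}\sum_iv_i\sigma_i^2 .
\]
The deterministic weights $v_i\in[-1,1]$ are supported on blocks $4$--$6$ of cell $c$ and
sum to zero. The $\zeta_j$ are $(\G_j)$-martingale differences. For some $C=C(\Lambda)$,
$\|\zeta_j\|_2\le C\delta m$ and $\|\Delta_j\|_2\le C\delta mn^{-1/4}$.
\end{lem}

\subsection{The estimator and its rate}
Take $V_c=W_c(\hat g)$ in (\ref{TS}) and set
\[
\hat\beta_n=\sum_{j=1}^NT_j\Big/\sum_{j=1}^NS_j ,
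\]
with $\hat\beta_n=0$ if the denominator vanishes. In the cases treated below its error is
of order
\begin{equation}\label{errors}
\underbrace{n^{-1/4}h^{-H}}_{\text{sampling error}}
+\underbrace{n^{-3/4}h^{-1/2-2H}}_{\text{unobserved liquidity}}
+\underbrace{n^{1/2}h^{1+\alpha-H}}_{\text{unobserved volatility}} .
\end{equation}
This is of order $n^{-\rho}$ at $h=h_n$, where
\begin{equation}\label{rho}
h_n=\max\Big\{n^{-\frac3{4+4\alpha}},\,n^{-\frac5{6+4\alpha+4H}}\Big\},\qquad
\rho=\min\Big\{\frac{1+\alpha-3H}{4+4\alpha},\frac{2+3\alpha-7H}{6+4\alpha+4H}\Big\}.
\end{equation}
The first entries apply when $6H\le1+4\alpha$. Since $\alpha\le1/2$, we have $\rho>0$ if
and only if $7H<2+3\alpha$, and this forces $H<1/2$.

Fix $F,H,\alpha,\Lambda$. Let $\mathcal M_n$ be the class of all models
(\ref{model})--(\ref{cov}) that satisfy Assumptions~\ref{a:mom}--\ref{a:liq}. Let
$\mathcal M_n^0$ be the subclass that also satisfies Assumption~\ref{a:nolev}.

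\begin{thm}\label{t:upper}\textbf{(Upper bound)}
Let $7H<2+3\alpha$ and $k=\lfloor nh_n\rfloor$. Then
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal M_n^0}
\PP\big(n^\rho|\hat\beta_n-\beta|>x\big)=0 .
\]
If $6H<1+4\alpha$, the same holds with $\mathcal M_n$ in place of $\mathcal M_n^0$.
\end{thm}

\subsection{Optimality}
\begin{thm}\label{t:lower}\textbf{(Lower bound)}
Let $H\in(0,1)$ and $\alpha\in(0,1/2]$, and let $\Lambda$ be large enough in terms of
$F$. There are $\theta_0,C>0$ such that the following holds for $0<\theta\le\theta_0$.
The class $\mathcal M_n^0$ contains two Gaussian benchmark models, with $\beta=0$ and
$\beta=\theta\min(1,n^{-\rho})$, whose laws $P_{0,n},P_{1,n}$ of $Y$ satisfy
\[
\limsup_{n\to\infty}\TV(P_{0,n},P_{1,n})\le C\theta .
\]
If $\alpha=1/2$ or $H\ge1/2$, this holds with $\sigma\equiv1$ in both models and with the
path of $g$ disclosed.
\end{thm}

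Take $\theta$ with $C\theta<1/2$. For large $n$, every estimator then errs by at least
$\frac\theta2\min(1,n^{-\rho})$ with probability at least $1/4$ in one of the two models.
Together with Theorem~\ref{t:upper} this gives the main result.

\begin{corol}\label{c:main}
Let $\Lambda$ be large enough in terms of $F$. A uniformly consistent estimator of
$\beta$ over $\mathcal M_n^0$ exists if and only if $7H<2+3\alpha$. In that case the
minimax rate in probability is $n^{-\rho}$. If $6H<1+4\alpha$, this is also the minimax
rate over $\mathcal M_n$.
\end{corol}

\begin{remk}
The lower bound splits liquidity at the scale $h_n$. The effect of its coarse part is
cancelled by a change of volatility. Its fine part is too weak to be detected. When
$6H>1+4\alpha$, the last statement holds only because the fine part is unobserved, so the
proof has to bound the information in a mixture.
\end{remk}

\section{Testing exogeneity}\label{s:test}
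Now take $V_c=\sgn W_c(\hat g)$ in (\ref{TS}), with $\sgn0=1$. Let
$N_0=\lfloor N^{2/3}\rfloor$ and define
\[
\hat s_j^2=\frac1{N_0}\sum_{l=j-N_0}^{j-1}T_l^2,\qquad
\mathcal T_n(x)=\frac1{\sqrt{N-N_0}}\sum_{j=N_0+1}^N\frac{T_j-xS_j}{\hat s_j},
\]
omitting any term with $\hat s_j=0$. In the manner of Anderson and Rubin \cite{ar}, the
confidence set is $\{x:|\mathcal T_n(x)|\le z\}$ for a normal quantile $z$. Exogeneity is
rejected when this set excludes zero.

\begin{thm}\label{t:test}
Consider a sequence of models with coefficients $\beta_n$ that satisfies
Assumptions~\ref{a:mom} and~\ref{a:cont}. Suppose that either $k\le n^{1/4}$, or
Assumption~\ref{a:vol} holds and $h=o(n^{-3/(4+4\alpha)})$.
\begin{enumerate}
\item[(i)] $\mathcal T_n(\beta_n)$ converges in law to $N(0,1)$.
\item[(ii)] Suppose also that Assumption~\ref{a:liq} holds with $H<1/2$, and that
$kh^{2H}\to\infty$. Then the confidence set has diameter $O_p(n^{-1/4}h^{-H})$, and the
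power of the test tends to one whenever $|\beta_n|n^{1/4}h^H\to\infty$.
\end{enumerate}
\end{thm}

\begin{remk}
Part (i) allows leverage, and it allows constant, It\^o or rough liquidity. If
$6H<1+4\alpha$, part (ii) shows that any sequence with $n^\rho|\beta_n|\to\infty$ is
detected once $h/h_n\to0$ slowly enough.
\end{remk}

\section{A user's guide to the rates}\label{s:guide}
Table~\ref{tab} lists the main cases. The estimator never uses $F$ or $\Lambda$. When
$6H<1+4\alpha$ it does not use $H$ either. In particular, for It\^o volatility the single
choice $k=\lfloor\sqrt n\rfloor$ is rate optimal for every $H<1/2$. By the last sentence
of Theorem~\ref{t:lower}, smoother volatility brings no further gain. The block design
was chosen to keep the proofs short. Its constants are not optimized, and we make no
claim about finite-sample accuracy.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
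Case & $\log k/\log n$ & $\rho$ & Leverage covered\\ \hline
$\alpha=\frac12$, $H<\frac12$ & $\frac12$ & $\frac{1-2H}4$ & yes\\[3pt]
$\alpha=H<\frac12$ & $\frac{1+4H}{4+4H}$ & $\frac{1-2H}{4+4H}$ & yes\\[3pt]
$\frac{1+4\alpha}6\le H<\frac{2+3\alpha}7$ & $\frac{1+4\alpha+4H}{6+4\alpha+4H}$
 & $\frac{2+3\alpha-7H}{6+4\alpha+4H}$ & no\\[3pt]
$H\ge\frac{2+3\alpha}7$ & \multicolumn{3}{c}{no uniformly consistent estimator}
\end{tabular}
\caption{Block lengths and minimax exponents}\label{tab}
\end{table}

\section{Conclusion}\label{s:concl}
In the Gaussian benchmark, realized liquidity risk measures the information that prices
carry on endogenous noise. It is bounded for It\^o liquidity. For fractional liquidity
that is rough enough, endogeneity can be estimated from prices on a single interval, at
the rate in Corollary~\ref{c:main}.

One part of the picture is incomplete. With leverage and
$(1+4\alpha)/6\le H<(2+3\alpha)/7$, we have proved only the lower bound. We have also not
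treated price jumps, irregular sampling, serially correlated noise, or a time-varying
$\beta$.

\section{Appendix}
The constant $C$ may change from line to line. It depends only on $\Lambda,F,H,\alpha$
and on the order of the moment considered. We use two facts about positive definite
matrices. First, $\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\HS}$ does not increase when $\Sigma$
increases. Second,
\begin{equation}\label{tv}
\TV\{N(0,\Sigma),N(0,\Sigma')\}\le C\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\HS}.
\end{equation}
This follows from Pinsker's inequality if the norm is at most $1/2$, and is trivial
otherwise. For martingale differences $x_i$ and $q\ge2$ we use Burkholder's inequality in
the form $\|\sum x_i\|_q^2\le C\sum\|x_i\|_q^2$.

\subsection{Proof of Theorem \ref{t:info}}
\emph{Reduction to $\beta=0$.} The vector $Y$ is a fixed linear function of $X_1$ and the
pairs $(\xi_i,\epsilon_i)$. By Assumption~\ref{a:mom},
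\begin{equation}\label{order}
\Lambda^{-2}\Sigma_\beta\le\Sigma_{\beta'}\le\Lambda^2\Sigma_\beta,\qquad
\Sigma_\beta\ge\Lambda^{-1}(\mathrm{Id}+\mathbf 1\mathbf 1^\top).
\end{equation}
This also holds for $\beta'=0$, since $\sigma_i^2,g_i\in[1/\Lambda,\Lambda]$. As
$I_n(\beta)=\frac12\|\Sigma_\beta^{-1/2}\mathsf M(g)\Sigma_\beta^{-1/2}\|_{\HS}^2$, we
get $I_n(\beta)\asymp I_n(0)$.

The eigenvalues $1+\lambda_l$ of $\Sigma_\beta^{-1}\Sigma_{\beta'}$ lie in
$[\Lambda^{-2},\Lambda^2]$, and $\sum\lambda_l^2=2(\beta-\beta')^2I_n(\beta)$. On this
range both Kullback--Leibler divergences, and minus the logarithm of the Hellinger
affinity, are comparable to $\sum\lambda_l^2$. Bounded divergences imply contiguity, and
the distance tends to one exactly when the affinity tends to zero. Thus (ii) follows
from (i), and it remains to prove (i) at $\beta=0$.

\emph{An exact formula.} Let $\hat X_i$ and $P_i$ be the conditional mean and variance of
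$X_i$ given $Y_1,\dots,Y_{i-1}$. The innovations $\nu_i=Y_i-\hat X_i$ are independent
with variances $f_i=P_i+g_i$. We have $P_1=1$ and
\[
\hat X_{i+1}=\hat X_i+\kappa_i\nu_i,\qquad
\kappa_i=\frac{P_i+\beta g_i/\sqrt n}{f_i},\qquad
P_{i+1}=P_i+\frac{\sigma_i^2}n-\kappa_i^2f_i .
\]
Differentiate in $\beta$ and set $\beta=0$ from now on. This gives
$\dot P_i=-a_i/\sqrt n$ and $\dot\kappa_i=d_i/(\sqrt nf_i)$, where
\[
a_1=0,\qquad a_{i+1}=(1-\kappa_i)^2a_i+2\kappa_ig_i,\qquad d_i=g_i-(1-\kappa_i)a_i .
\]
Put $\Pi_{j,i}=\prod_{j<l<i}(1-\kappa_l)$. The derivative of $\hat X_i$ is
$\sum_{j<i}\Pi_{j,i}\dot\kappa_j\nu_j$. The prediction error decomposition of the
likelihood therefore yields
\begin{equation}\label{exact}
I_n(0)=\frac1{2n}\sum_i\frac{a_i^2}{f_i^2}+\frac1n\sum_j\frac{d_j^2\,\Omega_j}{f_j},
\qquad\Omega_j=\sum_{i>j}\frac{\Pi_{j,i}^2}{f_i}.
\end{equation}

\emph{Bounds on the filter.} We have
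\begin{equation}\label{Pbound}
\frac1{\Lambda\sqrt n}\le P_i\le C\Big(\frac1i+\frac1K\Big),\qquad\kappa_i\asymp P_i .
\end{equation}
For the upper bound, predict $X_i$ by the mean of the last $\min(i-1,K)$ observations.
For the lower bound, the map $P\mapsto P-P^2/(P+g_i)+\sigma_i^2/n$ is increasing, and its
value at $1/(\Lambda\sqrt n)$ is at least $1/(\Lambda\sqrt n)$. It follows that
$\sum P_i^2\le C$ and $\Pi_{j,i}\le C\exp\{-(i-j)/(CK)\}$. Hence $\Omega_j\le CK$ for all
$j$, and $\Omega_j\ge K/C$ for $K\le j\le n-K$. Since
$P_{l+1}\ge(1-\kappa_l)P_l=\kappa_lg_l$, we also have
\begin{equation}\label{Pi}
\Pi_{0,i}\le P_i,\qquad\kappa_j\Pi_{j,i}\le\Lambda P_i,\qquad
\sum_{j<i}\kappa_j\Pi_{j,i}\le1 .
\end{equation}

Define
\begin{equation}\label{e}
e_1=0,\qquad e_{i+1}=(1-\kappa_i)^2e_i+g_{i+1}-g_i .
\end{equation}
For $i\ge2$, $g_i-e_i$ is a weighted mean of $g_1,\dots,g_{i-1}$. By (\ref{Pi}), the
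weight of $g_j$ is at most $CP_i\exp\{-(i-j)/(CK)\}$. In particular $|e_i|\le\Lambda$.
The sequence $x_i=g_i-a_i-e_i$ satisfies $x_1=g_1$ and
$x_{i+1}=(1-\kappa_i)^2x_i-\kappa_i^2g_i$, so $|x_i|\le CP_i$ by (\ref{Pi}). Therefore
\begin{equation}\label{de}
a_i=g_i-e_i+O(P_i),\qquad d_i=e_i+O(P_i).
\end{equation}
With (\ref{exact}), this gives $1+I_n(0)\asymp1+K^{-1}\sum e_i^2$.

\emph{Comparison with $\LL_n$.} By (\ref{e}),
\[
g_{i+l}-g_i=e_{i+l}-e_i+\sum_{j=i}^{i+l-1}\{1-(1-\kappa_j)^2\}e_j .
\]
Since $\kappa_j\le C/K$ for $j\ge K$, we get $\gamma(l)\le C(K+\sum e_i^2)$ for $l\le K$.
Hence $\LL_n\le C(1+K^{-1}\sum e_i^2)$.

Conversely, Jensen's inequality for the weighted mean, applied for $i>K$, gives
\[
\sum_ie_i^2\le CK+\frac CK\sum_{l\ge1}\exp\{-l/(CK)\}\,\gamma(l).
\]
The function $\sqrt\gamma$ is subadditive. Thus
$\gamma(qK+l)\le2q^2\gamma(K)+2\gamma(l)$. Summing
$\gamma(K)\le2\gamma(l)+2\gamma(K-l)$ over $l$ gives
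$K\gamma(K)\le4\sum_{l\le K}\gamma(l)$. So $\sum e_i^2\le CK(1+\LL_n)$, which proves
(i). \qed

\subsection{Proof of Theorem \ref{t:ito}}
For $i\ge K$, the numbers $p_i=\sqrt nP_i$ lie in $[1/C,C]$. With
$p_i^*=\sigma_i\sqrt{g_i}$ they satisfy
\[
p_{i+1}-p_i=-\frac{p_i+p_i^*}{g_i\sqrt n}\,(p_i-p_i^*)+O(1/n).
\]
So, up to $O(n^{-1/2})$, $p_i$ is a weighted mean of $p_K$ and earlier values of $p^*$,
with weights that decay exponentially on the scale $K$. By continuity of the paths,
locally uniformly in $t=j/n\in(0,1)$,
\begin{equation}\label{limits}
\sqrt n\,\kappa_j\to\frac{\sigma_t}{\sqrt{g_t}},\qquad
\frac{\Omega_j}{\sqrt n}\to\frac1{2\sigma_t\sqrt{g_t}} .
\end{equation}

The sequences $\kappa_i$ and $e_i$ are adapted to the filtration of $(g,\sigma)$. Hence
(\ref{e}) gives $\E e_{i+1}^2\le\{1-1/(CK)\}\E e_i^2+C/n$, and so $\E e_i^2\le C/K$. By
(\ref{de}), the first term of (\ref{exact}) tends to $1/2$. In the second term, replacing
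$d_j$ by $e_j$ costs $o_p(1)$.

Let $\mu_n$ put mass $\{1-(1-\kappa_j)^4\}e_j^2$ at $j/n$, for $j<n$. Squaring (\ref{e})
and summing gives, for $i<n$,
\[
\mu_n[0,i/n]=\sum_{j\le i}(g_{j+1}-g_j)^2
+2\sum_{j\le i}(1-\kappa_j)^2e_j(g_{j+1}-g_j)-e_{i+1}^2 .
\]
The last two terms tend to zero in $L^1$, because $\E e_j^2\le C/K$. Thus
$\mu_n[0,t]\to[g,g]_t$ in probability for each $t$. The second term of (\ref{exact}) is,
up to $o_p(1)$, the $\mu_n$-integral of $\Omega_j/[nf_j\{1-(1-\kappa_j)^4\}]$. This
function is bounded by (\ref{Pbound}). By (\ref{limits}), it converges locally uniformly
on $(0,1)$ to $1/(8\sigma_t^2g_t)$. The limit measure has no atoms, and the claim
follows. \qed

\subsection{Proof of Lemma \ref{l:id}}
Write $D_c(Y)=\sum u_iY_i$ and $R_j=\sum u_i'Y_i$. Put $v_i=\sum_{l>i}u_l$ and
$v_i'=\sum_{l>i}u_l'$. Both sets of weights sum to zero, so
\[
D_c(Y)=\sum_i\{u_i\epsilon_i+v_i(X_{i+1}-X_i)\},\qquad
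R_j=\sum_i\{u_i'\epsilon_i+v_i'(X_{i+1}-X_i)\}.
\]
The $v_i$ vanish outside blocks $4$--$6$, and $|v_i|,|v_i'|\le1$. Since $D_c$ annihilates
affine sequences, $\sum v_i=0$. On the middle segment $u_i'=0$ and $v_i'=1$.

Split $\sum_{c\in j}V_cD_c(Y)=A^0+A^b$ and $R_j=R^0+R^b$, where $A^b$ and $R^b$ collect
the drift terms. Then $A^0$ and $R^0$ are terminal values of martingales started at the
beginning of the window. Using $k\le\sqrt n\le mk$, we find
\begin{equation}\label{AR}
\|A^0\|_4\le C\delta mn^{-1/4},\quad\|A^b\|_4\le C\delta mk/n,\quad
\|R^0\|_4\le Cn^{-1/4},\quad|R^b|\le Cn^{-1/2}.
\end{equation}
Their predictable covariation satisfies
\[
\sqrt n\,\langle A^0,R^0\rangle
=\sum_{c\in j}V_c\sum_i\Big(u_i\beta g_i+\frac{v_i\sigma_i^2}{\sqrt n}\Big)
=\sum_{c\in j}V_c\{\beta D_c(g)+\Xi_c\},
\]
and each term of the last sum is bounded by $C|V_c|$. Take
$\zeta_j=\sqrt n(A^0R^0-\langle A^0,R^0\rangle)$ and
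$\Delta_j=\sqrt n(A^bR_j+A^0R^b)$. The bounds follow from (\ref{AR}). \qed

\subsection{Two lemmas on the instrument}
\begin{lem}\label{l:proxy}
Under Assumption~\ref{a:mom},
\[
W_c(\hat g)=W_c(g)+w_c+O_{L^4}(n^{-1/2}),\qquad
D_c(\hat g)=D_c(g)+z_c+O_{L^4}(n^{-1/2}).
\]
Here $w_c$ is centered given the past before block $1$ and is known at the end of block
$3$. The variable $z_c$ is centered given the past before block $4$ and is known one step
after block $6$. Also $\E(w_c^4+z_c^4\mid\F_0)\le Ck^{-2}$.
\end{lem}

\begin{proof}
We have
$\hat g_i=(\epsilon_i+X_i-Y_{i-1})(\epsilon_i-\xi_i/\sqrt n-b_i/n-\epsilon_{i+1})$. Hence
\[
\E(\hat g_i\mid\F_{i-1})=g_i-\beta g_i/\sqrt n-(X_i-Y_{i-1})b_i/n
=g_i+O_{L^4}(n^{-1/2}).
\]
The difference $\hat g_i-\E(\hat g_i\mid\F_{i-1})$ is the sum of two martingale
differences, at times $i$ and $i+1$, with bounded fourth moments given $\F_0$. Apply
Burkholder's inequality to each of the two sums.
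\end{proof}

\begin{lem}\label{l:rel}
Let Assumption~\ref{a:liq} hold with $H<1/2$. There are constants
$\lambda_k,\lambda_k'\in[1/C,C]$ such that
\[
\frac1{Mh^{2H}}\sum_cW_c(g)D_c(g)=\lambda_k\int_0^1F'(B_s)^2\,\mathrm ds+o_p(1).
\]
If also Assumption~\ref{a:mom} holds and $kh^{2H}\to\infty$, then for each $t\in[0,1]$,
\[
\frac1{Mh^H}\sum_{\tau_c\le t}\sgn\{W_c(\hat g)\}D_c(g)
=\lambda_k'\int_0^tF'(B_s)\,\mathrm ds+o_p(1).
\]
\end{lem}

\begin{proof}
The pairs $(\omega_c,\omega_c')=h^{-H}(W_c(B),D_c(B))$ are centered Gaussian and
identically distributed, with bounded variances. Let $\phi(x)$ be the mean of
$|x+(i-l)/k|^{2H}$ over $1\le i,l\le k$. Then
\[
\lambda_k:=\E\omega_c\omega_c'=\tfrac12\{\phi(5)-3\phi(4)+3\phi(3)-\phi(2)\}
\ge H(1-2H)(2-2H)6^{2H-3}>0,
\]
by the lower bound on the third derivative of $x^{2H}$ on $[1,6]$. By the
Cauchy--Schwarz inequality, $\Var\omega_c\ge1/C$. Hence
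$\lambda_k':=\E(\omega_c'\sgn\omega_c)=\lambda_k\{2/(\pi\Var\omega_c)\}^{1/2}$ also lies
in $[1/C,C]$.

For two cells at distance $lh$, the covariances between the two pairs are $O(l^{2H-2})$.
The covariance of the products $\omega_c\omega_c'$ for the two cells is a continuous
function of the joint covariance matrix. The same is true of the products
$\omega_c'\sgn\omega_c$, as long as $\Var\omega_c\ge1/C$. These matrices range over a
compact set, so both covariances tend to zero as $l\to\infty$, uniformly in $k$. Thus
both products obey the $L^2$ law of large numbers over the cells of any fixed time
interval.

By Taylor's formula,
\[
h^{-H}(W_c(g),D_c(g))=F'(B_{\tau_c})(\omega_c,\omega_c')+O_{L^4}(h^H).
\]
The times $\tau_c$ are asymptotically uniform on $[0,1]$. Approximating the continuous
process $F'(B)$ by step functions proves the first claim.

If $kh^{2H}\to\infty$, Lemma~\ref{l:proxy} gives
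$h^{-H}W_c(\hat g)=F'(B_{\tau_c})\omega_c+o_{L^4}(1)$, uniformly in $c$. Now
$\min_{[0,1]}F'(B)>0$, and $\omega_c$ has a bounded density. Hence
$\max_c\PP\{\sgn W_c(\hat g)\ne\sgn\omega_c\}\to0$. By the Cauchy--Schwarz inequality we
may replace the first sign by the second, and the second claim follows as the first did.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}
Here $H<1/2$ and $n^{-3/4}\le h_n\le n^{-1/2}$, so $k$ is admissible and $h\asymp h_n$.
All bounds below are uniform over the class. For Lemma~\ref{l:rel} this is because its
first claim involves only the law of $B$.

By Lemma~\ref{l:proxy}, $\|V_c\|_4\le C\delta$ with $\delta=h^H+k^{-1/2}$. The variables
$V_cz_c$ are orthogonal, and $\sqrt{M/k}\asymp Mn^{-1/2}$. Therefore
\begin{equation}\label{den}
\frac1M\sum_jS_j=\frac1M\sum_cV_cD_c(g)+O_p(\delta n^{-1/2}).
\end{equation}
Lemma~\ref{l:id} and $N\asymp\sqrt n$ then give
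\begin{equation}\label{num}
\frac1M\sum_j(T_j-\beta S_j)=\frac1M\sum_cV_c\Xi_c+O_p(\delta n^{-1/4}).
\end{equation}
We have $\|D_c(g)\|_2\le Ch^H$. Since $\sum v_i=0$, Assumption~\ref{a:vol} gives
$\|\Xi_c\|_2\le C\sqrt nh^{1+\alpha}$.

Let $x_c$ stand for either $D_c(g)$ or $\Xi_c$. We claim that
\begin{equation}\label{claim}
\Big\|\frac1M\sum_c\{V_c-W_c(g)\}x_c\Big\|_1=o(h^H)\max_c\|x_c\|_2 .
\end{equation}
Under Assumption~\ref{a:nolev}, $x_c$ is $\F_0$-measurable, so the variables $w_cx_c$ are
orthogonal. The left side is then at most $Cn^{-1/2}\max\|x_c\|_2$, and
$n^{-1/2}=o(h^H)$. Without that assumption, the left side is at most
$Ck^{-1/2}\max\|x_c\|_2$. If $6H<1+4\alpha$, then $kh^{2H}=nh^{1+2H}\to\infty$, and
(\ref{claim}) holds again.

By (\ref{claim}), the right side of (\ref{num}) is
$O_p(\sqrt nh^{1+\alpha+H}+\delta n^{-1/4})$. This order is $h^{2H}$ times
(\ref{errors}), so it is $O_p(h^{2H}n^{-\rho})$. In particular
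$\delta n^{-1/2}=o(h^{2H})$. By (\ref{den}), (\ref{claim}) and Lemma~\ref{l:rel},
\[
\frac1M\sum_jS_j=h^{2H}\Big\{\lambda_k\int_0^1F'(B_s)^2\,\mathrm ds+o_p(1)\Big\}.
\]
The integral is positive almost surely. Dividing proves the theorem. \qed

\subsection{Proof of Theorem \ref{t:lower}}
Let $P_{0,n}$ be the benchmark with $\beta=0$ and $\sigma\equiv1$. Put
$\beta=\theta\min(1,n^{-\rho})$. For large $\Lambda$ and small $\theta$, every benchmark
model with this $\beta$ and with $\sigma_i^2\in[1/2,3/2]$ satisfies
Assumption~\ref{a:mom}.

Suppose first that $\alpha=1/2$ or $H\ge1/2$. Then
$\beta=\theta\min(1,n^{-(1-2H)/4})$. Keep $\sigma\equiv1$ in the alternative. We have
$\E\LL_n\le Cn^{1/2-H}$. By (\ref{tv}) and Theorem~\ref{t:info}, the distance between the
two laws of $(g,Y)$ is at most $C\beta\,\E\sqrt{1+\LL_n}\le C\theta$.

From now on let $H<1/2$, $k=\lfloor nh_n\rfloor$ and $h=k/n$. Define
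$\mathcal J=\sqrt n\,h^{2H}\min(1,kh^{2H})$. By (\ref{rho}),
\begin{equation}\label{balance}
n^{-\rho}\asymp\sqrt n\,h^{1+\alpha-H},\qquad
n^{-2\rho}\mathcal J\asymp\min(n^{3/2}h^{2+2\alpha},\,n^{5/2}h^{3+2\alpha+2H})\asymp1 .
\end{equation}
This holds whatever the sign of $\rho$.

\subsubsection{Splitting the liquidity}
Fix a smooth function $\psi\ne0$ supported in $(0,1)$, and let $\mathcal W$ be Gaussian
white noise on $(0,\infty)\times\mathbb R$. Set
\[
B_t=\iint x^{H-1}\Big\{\psi\Big(\frac{t-s}x\Big)-\psi\Big(\frac{-s}x\Big)\Big\}
\mathcal W(\mathrm dx,\mathrm ds).
\]
By scaling, $\E(B_t-B_{t'})^2$ is a finite constant times $|t-t'|^{2H}$. We normalize
$\psi$ so that $B$ is a standard fractional Brownian motion. Put
\[
B_t^f=\iint_{x\le h}x^{H-1}\psi\Big(\frac{t-s}x\Big)\mathcal W(\mathrm dx,\mathrm ds),
\qquad\bar B=B-B^f,
\]
and let $\bar g_i=F(\bar B_{i/n})$ and $r_i=g_i-\bar g_i$. Direct computation of the
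variances gives $\|B^f_t\|_q\le Ch^H$, $\|\bar B_t'\|_q\le Ch^{H-1}$ and
$\|\bar B_t''\|_q\le Ch^{H-2}$ for every $q$. Hence $\|r_i\|_q\le Ch^H$, and the first
two derivatives of $F(\bar B)$ obey the same bounds as those of $\bar B$.

\subsubsection{Absorbing the coarse part in the volatility}
Let $P_{1,n}$ be the benchmark with coefficient $\beta$ and with $\sigma_i^2$ equal to
\[
1-\beta\sqrt n\,(\bar g_{i+1}-\bar g_i)\quad\text{clipped to }[1/2,3/2].
\]
By (\ref{balance}), $\beta n^{-1/2}h^{H-1}\le C\theta h^\alpha$. Therefore
\[
\|\sigma_i^2-\sigma_l^2\|_2\le C\theta h^\alpha\min(1,|i-l|/k)\le C\theta(|i-l|/n)^\alpha,
\]
and the model lies in $\mathcal M_n^0$ for small $\theta$. Clipping occurs for some $i$
with probability at most $Cnh^{\alpha q}$, which tends to zero for large $q$. If it does
not occur, (\ref{Sigma}) shows that the covariance of $Y$ given $\mathcal W$ is
\begin{equation}\label{S1}
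\Sigma^{(1)}=\Sigma^{(0)}+\beta\,\mathsf M(r)
+\frac\beta{\sqrt n}\{\bar g_1\mathbf 1\mathbf 1^\top-\diag(\bar g)\},
\end{equation}
where $\Sigma^{(0)}$ is the corresponding covariance under $P_{0,n}$.

\subsubsection{Turning the covariance change into a mean shift}
Let $a=\frac12\inf F$. Take standard normal variables
$X^\circ,\xi_i^\circ,\eta_i^\circ,\eta_i$, independent of each other and of
$\mathcal W$. Define
\[
Z_i=X^\circ+\frac1{\sqrt n}\sum_{l<i}\xi_l^\circ+\sqrt a\,\eta_i^\circ,\qquad
U_i=\E(\xi_i^\circ\mid Z),\qquad\Gamma=\Cov(U).
\]
Then $0\le\Gamma\le\mathrm{Id}$ and $\Cov(U_i,Z_l)=n^{-1/2}1_{\{i<l\}}$. We also have
\begin{equation}\label{U}
\Gamma_{ii}\le(an)^{-1/2}.
\end{equation}
To see this, take $x\in\mathbb R^n$ and put $x_i^+=\sum_{l>i}x_l$ for $1\le i\le n$. Then
$\Cov(\xi_i^\circ,x^\top Z)=x_i^+/\sqrt n$ and $\Var(x^\top Z)\ge|x^+|^2/n+a|x|^2$. Also
\[
(x_i^+)^2=\sum_{l>i}x_l(x_{l-1}^++x_l^+)\le2|x||x^+|\le\sqrt{n/a}\,\Var(x^\top Z).
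\]
Since $\Gamma_{ii}=\sup_x\Cov(\xi_i^\circ,x^\top Z)^2/\Var(x^\top Z)$, (\ref{U}) follows.

For $0\le t\le\beta$, let $Q_t$ be the law of $Y=Z+y$, where
\[
y_i=t\,r_iU_i+\sqrt{g_i^*}\,\eta_i,\qquad g_i^*=g_i-a\in[a,C].
\]
Given $\mathcal W$, this vector is centered Gaussian with covariance
$\Sigma^{(0)}+t\,\mathsf M(r)+t^2\diag(r)\Gamma\diag(r)$. So $Q_0=P_{0,n}$. By (\ref{U}),
\[
\E\|\diag(r)\Gamma\diag(r)\|_{\HS}^2\le Ch^{4H}\operatorname{tr}\Gamma
\le Ch^{4H}\sqrt n\le C\mathcal J .
\]
Compare with (\ref{S1}), using (\ref{tv}) and the second bound in (\ref{order}). This
gives
\begin{equation}\label{tv1}
\TV(P_{1,n},Q_\beta)\le C(\beta+\beta^2\sqrt{\mathcal J})+o(1)\le C\theta+o(1).
\end{equation}

\subsubsection{The information in the mixture}
If $\mathcal W$ and $Z$ were observed, the score in $t$ would be
\[
\mathcal S=\sum_i\frac{r_iU_i(y_i-tr_iU_i)}{g_i^*}.
\]
The score based on $(Z,Y)$ is $\E(\mathcal S\mid Z,Y)$. We claim that, uniformly in $t$,
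\begin{equation}\label{mix}
\|\E(\mathcal S\mid Z,Y)\|_2^2\le C\mathcal J .
\end{equation}
Integrating over $t$ then gives $\TV(Q_0,Q_\beta)\le C\beta\sqrt{\mathcal J}\le C\theta$.
With (\ref{tv1}), this proves the theorem.

Since $\|U_i\|_q\le Cn^{-1/4}$, we have $\|\mathcal S\|_2^2\le C\sqrt nh^{2H}$. This
proves (\ref{mix}) if $kh^{2H}\ge1$. Assume now that $kh^{2H}<1$, so that
$\mathcal J=\sqrt n\,kh^{4H}$.

Let $J_j=\{i\le n:(j-1)k<i\le jk\}$, and let $\mathcal S_j$ be the part of $\mathcal S$
with $i\in J_j$. Then
\begin{equation}\label{Sj}
\|\mathcal S_j\|_4\le C\sqrt k\,h^Hn^{-1/4}.
\end{equation}
In particular $\|\mathcal S_1\|_2^2\le C\mathcal J$, because $nh^{2H}\ge1$. Split the
indices $j\ge2$ into three classes modulo $3$. By the triangle inequality it suffices to
treat one class.

For $j$ in this class put $\mathcal A_j=(0,h]\times((j-2)h,jh]$ and
$J_j^*=J_{j-1}\cup J_j\cup J_{j+1}$. The sets $\mathcal A_j$ are disjoint, and so are the
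sets $J_j^*$. Reversing the sign of $\mathcal W$ on $\mathcal A_j$ leaves $\bar B$
unchanged on $[0,\infty)$. It reverses the sign of $B^f_{i/n}$ for $i\in J_j$, and it
leaves $B^f_{i/n}$ unchanged for $i\notin J_j^*$.

Realize $\mathcal W$ by multiplying a white noise $\mathcal W'$ by an independent uniform
sign $\varsigma_j$ on each $\mathcal A_j$. Let $\mathcal H$ be generated by $\mathcal W'$
and $Z$. Given $\mathcal H$, the pairs $(\varsigma_j,(y_i)_{i\in J_j^*})$ are independent
of each other and of the remaining $y_i$. Moreover $\mathcal S_j$ is a centered function
of the $j$th pair. Therefore
\begin{equation}\label{orth}
\Big\|\E\Big(\sum_j\mathcal S_j\,\Big|\,Z,Y\Big)\Big\|_2^2
\le\sum_j\|\E(\mathcal S_j\mid\mathcal H,Y)\|_2^2 .
\end{equation}

Fix $j$. Let a tilde denote a quantity computed with $\varsigma_j$ reversed and with $y$
held fixed. Let $\ell$ be the log-likelihood ratio of the true sign against the reversed
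one. Bayes' formula gives
\begin{equation}\label{bayes}
\E(\mathcal S_j\mid\mathcal H,Y)=\tfrac12(\mathcal S_j+\tilde{\mathcal S}_j)
+\tfrac12(\mathcal S_j-\tilde{\mathcal S}_j)\tanh(\ell/2).
\end{equation}
We have $\|\tilde r_i\|_q\le Ch^H$ and $g_i^*-\tilde g_i^*=r_i-\tilde r_i$. For
$i\in J_j$, Taylor's formula gives $\|r_i+\tilde r_i\|_q\le Ch^{2H}$. Now
\[
\mathcal S_j+\tilde{\mathcal S}_j
=\sum_{i\in J_j}\Big(\frac{r_i}{g_i^*}+\frac{\tilde r_i}{\tilde g_i^*}\Big)
U_i\sqrt{g_i^*}\,\eta_i
+t\sum_{i\in J_j}\frac{\tilde r_i(r_i-\tilde r_i)U_i^2}{\tilde g_i^*}.
\]
Hence $\|\mathcal S_j+\tilde{\mathcal S}_j\|_4\le Ckh^{2H}n^{-1/4}$. Since $kh^{2H}<1$,
it follows that $\tilde{\mathcal S}_j$ also satisfies (\ref{Sj}).

Given $\mathcal H$ and the signs, $\ell$ is a sum of at most $3k$ independent Gaussian
log-likelihood ratios. Put $\chi_i=|r_i-\tilde r_i|(1+|U_i|)$. The $i$th ratio has mean
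between $0$ and $C\chi_i^2$, and centered $L^4$ norm at most $C\chi_i$. So
\[
\|\ell\|_4\le C(kh^{2H}+\sqrt kh^H)\le C\sqrt k\,h^H .
\]
As $|\tanh x|\le|x|$, (\ref{bayes}) yields
$\|\E(\mathcal S_j\mid\mathcal H,Y)\|_2\le Ckh^{2H}n^{-1/4}$. There are at most $n/k$
terms in (\ref{orth}), so their sum is at most $C\sqrt n\,kh^{4H}=C\mathcal J$. This
proves (\ref{mix}). \qed

\subsection{Proof of Theorem \ref{t:test}}
Write $\beta=\beta_n$. Under either condition on $k$ we have $k=o(\sqrt n)$, so
$mk/\sqrt n\to1$. Let $\varpi_n$ be the maximum in Assumption~\ref{a:cont} over
$|i-l|\le3L(N_0+1)$. It is bounded and tends to zero in probability. We use the notation
of the proof of Lemma~\ref{l:id}, with $\delta=1$. Since $|V_c|=1$, the bounds (\ref{AR})
hold in $L^8$ and conditionally on $\G_{j-1}$.

\emph{Remainders.} Call a sequence indexed by $j$ \emph{negligible} if it is the sum of a
$(\G_j)$-martingale difference that is $o(1)$ in $L^2$ and a term that is $o(n^{-1/4})$
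in $L^1$, uniformly in $j$. Multiplied by bounded predictable weights, a negligible
sequence sums to $o_p(\sqrt N)$. We claim that $(T_j-\beta S_j-\zeta_j)/m$ is negligible.
By Lemma~\ref{l:id} it has four parts.
\begin{itemize}
\item The part $m^{-1}\sum_{c\in j}V_c\Xi_c$. We have $\|\Xi_c\|_1=o(n^{-1/4})$. If
$k\le n^{1/4}$, this follows from $|\Xi_c|\le C\varpi_nk/\sqrt n$. In the other case it
follows from $\|\Xi_c\|_1\le C\sqrt nh^{1+\alpha}$.
\item The part $\beta m^{-1}\sum_{c\in j}V_c\{D_c(g)-D_c(\hat g)\}$. By
Lemma~\ref{l:proxy}, it is a martingale difference of order $(mk)^{-1/2}$ plus a term of
order $n^{-1/2}$. The same holds without the factor $\beta$.
\item The part $\sqrt nA^bR_j/m$. Its $L^1$ norm is at most $Cn^{-1/4}k/\sqrt n$.
\item The part $\sqrt nA^0R^b/m$. Freeze $b_i$ at its first value in the window. This
produces a martingale difference of order $n^{-1/4}$, with an error whose $L^1$ norm is
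at most $Cn^{-1/4}\|\varpi_n\|_2$.
\end{itemize}

\emph{Conditional variances.} Put $A'=n^{1/4}A^0/m$ and $R'=n^{1/4}R^0$. Let $g$ and
$\sigma^2$ denote the first values in window $j$, which are $\G_{j-1}$-measurable. Each
cell has $\sum u_i^2=6/k$. Each window has $\sum u_i'^2=2/L$, $\sum u_i'v_i'=O(1/L)$ and
$\sum v_i'^2=5L/3+O(1)$. Thus, up to an error bounded by $C\varpi_n$ plus a deterministic
$o(1)$,
\[
\langle A'\rangle=6g,\qquad\langle R'\rangle=g/3+10\sigma^2,\qquad\langle A',R'\rangle=0 .
\]
Set $\vartheta_j=6g(g/3+10\sigma^2)\in[1/C,C]$.

The martingale $(A',R')$ has $O(\sqrt n)$ increments, each with conditional eighth moment
$O(n^{-2})$. For any sequence of such martingales whose terminal brackets converge in
probability to a constant matrix, the terminal values converge to the corresponding
normal law \cite[Corollary 3.1]{hh}. Their fourth moments converge too, by uniform
integrability. A subsequence argument makes this uniform: the fourth moments are close to
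the Gaussian ones whenever $n$ is large and the brackets are close in $L^1$ to a constant
matrix.

Apply this conditionally on $\G_{j-1}$. By Doob's inequality,
$\max_j\E(\varpi_n\mid\G_{j-1})\to0$ in probability. Hence
$\max_j|\E(A'^2R'^2\mid\G_{j-1})-\vartheta_j|\to0$ in probability. We have
$\zeta_j/m=A'R'+O(\varpi_n)$, and $T_j/m=A'R'+O(n^{-1/4})$ in conditional $L^4$. So the
same convergence holds for the conditional second moments of $\zeta_j/m$ and of $T_j/m$.

The variables $T_j/m$ have bounded fourth moments. By Doob's inequality, the partial sums
of $\{T_j^2-\E(T_j^2\mid\G_{j-1})\}/m^2$ are uniformly $O_p(\sqrt N)=o_p(N_0)$. Also
$\vartheta_j$ varies by at most $C\varpi_n$ over $N_0$ windows. Therefore
\begin{equation}\label{shat}
\max_{j>N_0}|\hat s_j^2/m^2-\vartheta_j|\overset{\PP}{\longrightarrow}0 .
\end{equation}

\emph{Part (i).} By (\ref{shat}), truncating the predictable weights $m/\hat s_j$ at a
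large constant changes nothing, with probability tending to one. Hence
\[
\mathcal T_n(\beta)=\frac1{\sqrt{N-N_0}}\sum_{j>N_0}\frac m{\hat s_j}\,\frac{\zeta_j}m+o_p(1).
\]
With truncated weights, the conditional variances of this martingale sum to $1+o_p(1)$,
and its fourth moments sum to $O(1/N)$. The martingale central limit theorem proves (i).

\emph{Part (ii).} We have $\mathcal T_n(x)=\mathcal T_n(\beta)+(\beta-x)\Psi_n$, where
\[
\Psi_n=\frac1{\sqrt{N-N_0}}\sum_{j>N_0}\frac{S_j}{\hat s_j}
=\frac{N}{\sqrt{N-N_0}}\cdot\frac1M\sum_{j>N_0}\frac m{\hat s_j}\sum_{c\in j}V_cD_c(g)+o_p(1).
\]
The second equality uses the second item in the list above. Since
$\|D_c(g)\|_1\le Ch^H$, (\ref{shat}) lets us replace $m/\hat s_j$ by
$\vartheta_j^{-1/2}$ and restore the first $N_0$ windows, at a cost of
$o_p(n^{1/4}h^H)$. The new weights are bounded below, and they are asymptotically
equicontinuous by Assumption~\ref{a:cont}. Freeze them on the intervals of a fixed
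partition of $[0,1]$, apply Lemma~\ref{l:rel} on each interval, and let the mesh tend to
zero. Since $n^{1/4}h^H\ge\sqrt kh^H\to\infty$, this gives
\[
\frac{\Psi_n}{n^{1/4}h^H}\ge\frac1C\int_0^1F'(B_s)\,\mathrm ds-o_p(1).
\]
The confidence set has diameter $2z/|\Psi_n|$, and
$\mathcal T_n(0)=\mathcal T_n(\beta)+\beta\Psi_n$. Both claims follow. \qed

\end{document}
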